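# DISCOUNTED DYNAMIC PROGRAMMING BY MAXIMAL SUBSOLUTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In 1965 Blackwell [4] laid the foundations of discounted dynamic programming for Borel sets of states and acts and a bounded Borel reward. He showed that there may be no plan that is within ε of the best at every state. Yet, for any initial distribution $p$, some non-randomized stationary plan is $(p,\epsilon)$-optimal: no competitor beats it by more than ε with positive $p$-probability. This is part (b) of his principal result, Theorem 6. We give a short proof of it, and then prove the other five parts, under the same hypotheses.

We know three earlier routes to (b). Blackwell first finds a $(p,\epsilon)$-optimal plan, then makes it Markov, working backward one day at a time, and finally makes it stationary by a fixed-point argument. Each backward step uses a regular conditional distribution and a lemma from [3], which rests on the selection theorem of Blackwell and Ryll-Nardzewski [6]. A second route, begun by Strauch [11] and developed in [5] and [2], uses analytic sets and the Jankov–von Neumann selection theorem. It gives further conclusions which we do not seek, such as universal measurability of the optimal return; see [12] for its history. The third and shortest route disintegrates the discounted occupation measure of a plan, shows that the resulting randomized stationary plan has the same occupation measure ([7]; [9], Lemma 4.2), and then removes the randomization, by [6] or [8].

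The proof of (b) given here needs no disintegration, no reduction to Markov or randomized stationary plans, no fixed-point theorem, no analytic sets, and neither selection theorem. We never convert a competing plan into a simpler one. We bound its return by a subsolution of the optimality equation that has the largest possible integral. To contradict maximality, it is enough to improve a subsolution on *some* set of positive measure, and for this we need only take the lowest point in each section of a compact plane set.

The paper proves the following.

(i) *For every $p$ and every $\epsilon>0$, some stationary plan is $(p,\epsilon)$-optimal* (Theorem 3). The whole proof consists of identity (1) and Sections 4 and 5.

(ii) *All six parts of Blackwell's Theorem 6 hold, with his constants* (Theorem 4). Only part (c) uses the theorem of [6]. Since (c) implies that theorem, this use is unavoidable, and we include a short proof (Section 6).

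(iii) *The same conclusions hold when the states form an arbitrary measurable space,* provided the acts still form a Borel set and the reward is bounded and measurable (Theorem 5).

Several ingredients are borrowed. Showing that a largest subsolution is also a supersolution is Perron's method. Bayraktar and Sîrbu [1] used a stochastic form of it, for controlled diffusions, to bypass the dynamic programming principle. Maximizing an integral is the usual construction of an essential supremum, and Blackwell applies it to returns of plans in his Theorem 1. The first-index rule in our Theorem 1(a) is also his. Identity (1) and occupation measures are standard. What we believe to be new is their combination in Theorems 2 and 3.

**2. Probabilistic preliminaries.** *Borel sets* are Borel subsets of complete separable metric spaces. For such a set $X$, write $M(X)$ for the bounded Borel functions on $X$, with the supremum norm, and $\mu u$ for the integral of $u$ with respect to a finite measure $\mu$. Write $Q(Y\mid X)$ for the Borel probability kernels from $X$ to $Y$. The section of $B\subset X\times Y$ at $x$ is $B_x$. Inequalities between functions hold everywhere unless a measure is named.

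Besides integration with respect to kernels and the construction of a process from a sequence of kernels, we use two textbook facts ([10], Sections 15 and 17).

(A) Every Borel set is Borel isomorphic to a Borel subset of $[0,1]$.

(B) For a finite Borel measure on $[0,1]^2$, every Borel set of positive measure contains a compact set of positive measure.

**3. Plans and returns.** The data are non-empty Borel sets $S$ of states and $A$ of acts, a law of motion $q\in Q(S\mid S\times A)$, a reward $r\in M(S\times A\times S)$, and a discount factor $0\le\beta<1$. Only the Borel structures matter, so by (A) we take $S,A\subset[0,1]$.

A *plan* $\pi=(\pi_1,\pi_2,\dots)$ draws the $n$th act $\alpha_n$ from a Borel kernel $\pi_n$, given the history $(\sigma_1,\alpha_1,\dots,\sigma_n)$. The next state $\sigma_{n+1}$ is drawn from $q(\cdot\mid\sigma_n,\alpha_n)$. With $E_s^\pi$ denoting expectation when $\sigma_1=s$, the *return* of $\pi$ is

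$$I(\pi)(s)=E_s^\pi\sum_{n\ge1}\beta^{n-1}r(\sigma_n,\alpha_n,\sigma_{n+1}).$$

It belongs to $M(S)$, with norm at most $C=\|r\|/(1-\beta)$. A plan $\pi^*$ is *$(p,\epsilon)$-optimal* if $I(\pi)\le I(\pi^*)+\epsilon$ holds $p$-a.e. for each plan $\pi$. It is *ε-optimal* if these inequalities hold everywhere, and *optimal* if it is 0-optimal.

A *rule* is a Borel map $f:S\to A$. A *Markov* plan is a sequence of rules $(f_1,f_2,\dots)$, used by setting $\alpha_n=f_n(\sigma_n)$. The *stationary* plan $f^{(\infty)}$ is $(f,f,\dots)$. A rule is *generated* by $(f_1,f_2,\dots)$ if it agrees with $f_n$ on $S_n$, for some Borel partition $S_1,S_2,\dots$ of $S$. A Markov plan is so generated if each of its rules is.

For $u\in M(S)$, put

$$Lu(s,a)=\int[r(s,a,t)+\beta u(t)]\,q(dt\mid s,a),$$

$$T_fu(s)=Lu(s,f(s)),\qquad T_au(s)=Lu(s,a).$$

These operators are monotone, and $L(u+c)=Lu+\beta c$ for constants $c$. For every plan $\pi$ and every $u\in M(S)$,

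$$I(\pi)(s)-u(s)=E_s^\pi\sum_{n\ge1}\beta^{n-1}\,[Lu(\sigma_n,\alpha_n)-u(\sigma_n)].\tag{1}$$

Indeed, $Lu(\sigma_n,\alpha_n)$ has the same expectation as $r(\sigma_n,\alpha_n,\sigma_{n+1})+\beta u(\sigma_{n+1})$, and after this substitution the terms in $u$ telescope. In particular, for $\delta\ge0$,

$$T_fu\ge u-\delta\quad\text{implies}\quad I(f^{(\infty)})\ge u-\delta/(1-\beta).\tag{2}$$

**4. Subsolutions.** Call $u\in M(S)$ a *subsolution* if there are rules $f_1,f_2,\dots$, its *witnesses*, such that

$$u\le\sup_nT_{f_n}u.$$

The constant $-C$ is a subsolution, with any witnesses.

THEOREM 1. (a) *If $u$ is a subsolution and $\epsilon>0$, then $I(f^{(\infty)})\ge u-\epsilon$ for some rule $f$ generated by the witnesses of $u$. Consequently $u\le C$.*

(b) *The supremum of a sequence of subsolutions is a subsolution.*

(c) *If $u$ is a subsolution and $f$ is a rule, then $\max(u,T_fu)$ is a subsolution.*

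PROOF. (a) Put $f(s)=f_n(s)$ for the first $n$ with $T_{f_n}u(s)\ge u(s)-\epsilon(1-\beta)$, and apply (2).

(b) The function $u=\sup_ku_k$ is Borel and lies between $u_1$ and $C$. If $f_{k1},f_{k2},\dots$ are witnesses for $u_k$, then $u_k\le\sup_nT_{f_{kn}}u$ by monotonicity. So the $f_{kn}$ together are witnesses for $u$.

(c) Put $v=\max(u,T_fu)$. By monotonicity, $u\le\sup_nT_{f_n}v$ and $T_fu\le T_fv$. So $f,f_1,f_2,\dots$ are witnesses for $v$. ∎

Given a finite measure $\mu$ on $S$, call a subsolution $u$ *μ-maximal* if every subsolution $v$ satisfies $v\le u$ μ-a.e.

THEOREM 2. (a) *For every finite measure $\mu$ on $S$ there is a μ-maximal subsolution.*

(b) *Let $m$ be a finite measure on $S\times A$ with marginal $\mu$ on $S$. If $u$ is μ-maximal, then $Lu(s,a)\le u(s)$ for $m$-almost all $(s,a)$.*

PROOF. (a) Choose subsolutions $u_k$ whose integrals tend to the supremum of $\mu v$ over all subsolutions $v$. By Theorem 1(b), $u=\sup_ku_k$ is a subsolution, and it attains that supremum. If $v$ is a subsolution, so is $\max(u,v)$. Hence $\mu\max(u,v)\le\mu u$, that is, $v\le u$ μ-a.e.

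(b) Suppose not. By (B), the set $\{(s,a):Lu(s,a)>u(s)\}$ contains a compact $K$ with $m(K)>0$. The projection $D$ of $K$ on $S$ is compact, and $\mu(D)\ge m(K)>0$. Put

$$f(s)=\min K_s\qquad(s\in D),$$

and let $f$ be a fixed act off $D$. This is a rule, because $\{s\in D:f(s)\le t\}$ is the projection of the compact set $K\cap\{a\le t\}$. By Theorem 1(c), $\max(u,T_fu)$ is a subsolution. It exceeds $u$ throughout $D$, contrary to maximality. ∎

**5. Existence of $(p,\epsilon)$-optimal stationary plans.**

THEOREM 3. *For every probability $p$ on $S$ and every $\epsilon>0$, some stationary plan is $(p,\epsilon)$-optimal.*

PROOF. Let $u$ be a $p$-maximal subsolution. By Theorem 1(a), choose $f$ with $I(f^{(\infty)})\ge u-\epsilon$.

Now let $\pi$ be any plan. Its occupation measure is the finite measure on $S\times A$ given by

$$m(B)=\int E_s^\pi\sum_{n\ge1}\beta^{n-1}1_B(\sigma_n,\alpha_n)\;p(ds).$$

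Let $v$ be a subsolution that is maximal for the marginal of $m$ on $S$. By (1) and Theorem 2(b),

$$\int(I(\pi)-v)^+\,dp\le\int(Lv(s,a)-v(s))^+\,dm=0.$$

Also $v\le u$ $p$-a.e., since $u$ is $p$-maximal. Therefore

$$I(\pi)\le v\le u\le I(f^{(\infty)})+\epsilon\qquad p\text{-a.e.}$$

As $f$ was chosen before $\pi$, the theorem follows. ∎

REMARK. The plan $f^{(\infty)}$ may lead the system into sets that are null for both $p$ and the marginal of $m$. This does no harm, because the subsolution inequality holds at every state. Only the opposite inequality is allowed an exceptional set, and it is used only along the competing plan.

**6. Sets with sections of positive measure.** The following result is due to Blackwell and Ryll-Nardzewski [6], and is needed only for Theorem 4(c). The proof is a direct form of two standard devices: refining a topology so that a given Borel set becomes closed, and choosing nested cells of positive measure (compare [10], 13.1 and 18.6).

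LEMMA. *Let $\kappa\in Q(A\mid S)$, and let $B\subset S\times A$ be Borel with $\kappa(B_s\mid s)>0$ for every $s$. Then some rule $f$ has $(s,f(s))\in B$ for every $s$.*

PROOF. A *code* for a Borel set $G\subset[0,1]^2$ is a sequence of Borel maps $c_i:[0,1]^2\to\{0,1,2,\dots\}$ with this property: if $x_n\in G$, $x_n\to x$, and for each $i$ the sequence $c_i(x_n)$ is eventually constant, then $x\in G$. A code remains a code when countably many further maps are added.

Any sequence is a code for a closed set. If $G_1,G_2,\dots$ have codes, pooling them gives a code for $\bigcap G_j$. Adding the map that sends $x$ to the first $j$ with $x\in G_j$ (or to 0 if there is none) gives a code for $\bigcup G_j$, since a tail of $(x_n)$ must then lie in a single $G_j$. In particular, open sets have codes. So the Borel sets which, together with their complements, have codes form a σ-field containing the closed sets. Thus every Borel set has a code.

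Take a code for $B$, enlarged and numbered so that $c_{2j}(s,a)=\lfloor ja\rfloor$ for $j\ge1$. Starting from $B^0=B$, let $k_n(s)$ be the least $k$ for which

$$\kappa(\{a\in B^{n-1}_s:c_n(s,a)=k\}\mid s)>0,$$

and put $B^n=\{(s,a)\in B^{n-1}:c_n(s,a)=k_n(s)\}$. By induction, $k_n$ is everywhere defined and Borel, $B^n$ is Borel, and $\kappa(B^n_s\mid s)>0$ for every $s$.

Fix $s$ and pick any $a_n\in B_s^n$. For $n\ge2j$ we have $|a_n-k_{2j}(s)/j|\le1/j$. Hence $(a_n)$ converges, and its limit is $f(s)=\lim_jk_{2j}(s)/j$, a Borel function of $s$. Since $c_i(s,a_n)=k_i(s)$ for $n\ge i$, the definition of a code gives $(s,f(s))\in B$. ∎

**7. Optimal plans and the optimality equation.** We can now prove the whole of Theorem 6 of [4], keeping its lettering. The *optimality equation* is $u=\sup_aT_au$. In (a), (f) and the deduction of (c) from the Lemma we follow Blackwell, with (1) replacing his iterations.

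THEOREM 4. (a) *Let $\pi=(f_1,f_2,\dots)$ be Markov. The operator $U=\sup_nT_{f_n}$ has a unique fixed point $u^*\in M(S)$, and $I(\pi')\le u^*$ for every plan $\pi'$ generated by $\pi$. For each $\epsilon>0$, the inequality $I(f^{(\infty)})\ge u^*-\epsilon$ holds for some rule $f$ generated by $\pi$, and for every rule $f$ with $T_fu^*\ge u^*-\epsilon(1-\beta)$.*

(b) *For every probability $p$ on $S$ and every $\epsilon>0$, some stationary plan is $(p,\epsilon)$-optimal.*

(c) *If $\epsilon\ge0$ and some plan is ε-optimal, then some stationary plan is $\epsilon/(1-\beta)$-optimal.*

(d) *If $u\in M(S)$ and $T_au\le u$ for all $a$, then $I(\pi)\le u$ for all $\pi$.*

(e) *If ε-optimal plans exist for all $\epsilon>0$, then $\sup_\pi I(\pi)$ belongs to $M(S)$ and solves the optimality equation.*

(f) *A plan is optimal exactly when its return solves the optimality equation.*

PROOF. (a) Since $\|Uu-Uv\|\le\|Lu-Lv\|\le\beta\|u-v\|$, the contraction principle in the complete space $M(S)$ gives the unique fixed point. Under a plan generated by $\pi$ we have $Lu^*(\sigma_n,\alpha_n)\le Uu^*(\sigma_n)=u^*(\sigma_n)$, so (1) gives the upper bound. The remaining assertions are Theorem 1(a) and (2).

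(b) This is Theorem 3.

(c) Once the first state and act $(s,a)$ are fixed, the rest of a plan $\pi$ is itself a plan $\pi^{s,a}$, and

$$I(\pi)(s)=\iint[r(s,a,t)+\beta I(\pi^{s,a})(t)]\,q(dt\mid s,a)\,\pi_1(da\mid s).$$

So if $w\in M(S)$ is an upper bound for the returns of all plans, then

$$I(\pi)(s)\le\int Lw(s,a)\,\pi_1(da\mid s).\tag{3}$$

Let $\pi$ be ε-optimal and put $u=I(\pi)$. With $w=u+\epsilon$, (3) says that the mean of $Lu(s,\cdot)$ under $\pi_1(\cdot\mid s)$ is at least $u(s)-\beta\epsilon$. Hence the Borel set

$$B=\{(s,a):Lu(s,a)\ge u(s)-\beta\epsilon\}$$

has $\pi_1(B_s\mid s)>0$ for every $s$. The Lemma supplies a rule $f$ with $T_fu\ge u-\beta\epsilon$. By (2), every plan $\pi'$ satisfies

$$I(\pi')\le u+\epsilon\le I(f^{(\infty)})+\frac{\beta\epsilon}{1-\beta}+\epsilon=I(f^{(\infty)})+\frac{\epsilon}{1-\beta}.$$

(d) No term on the right of (1) is positive.

(e) Let $\pi^{(n)}$ be $1/n$-optimal. Then $w=\sup_\pi I(\pi)$ is the uniform limit of $I(\pi^{(n)})$, so $w\in M(S)$, and (3) gives $w\le\sup_aT_aw$. Conversely, the plan that uses act $a$ and then starts $\pi^{(n)}$ has return $T_aI(\pi^{(n)})$. Thus $w\ge T_aI(\pi^{(n)})\ge T_aw-\beta/n$ for all $a$ and $n$.

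(f) If $I(\pi)$ solves the equation, then $\pi$ is optimal by (d). If $\pi$ is optimal, then $I(\pi)$ solves the equation by (e). ∎

REMARK. Any proof of (c) must prove the Lemma as well. Given $B$ and $\kappa$ as in the Lemma, take $\beta=0$ and $r(s,a,t)=1_B(s,a)$. Drawing the first act from $\kappa(\cdot\mid s)$ conditioned on $B_s$ is optimal, with return 1. An optimal stationary plan is then precisely a rule whose graph lies in $B$.

**8. Further results.** The topology of $S$ played so small a part that it can be removed.

THEOREM 5. *Theorems 3 and 4 hold when $S$ is any non-empty measurable space and $A$ is a non-empty Borel set. Here the reward is still bounded, products carry the product σ-fields, and functions, kernels and subsets of $S$ are required to be measurable instead of Borel.*

PROOF. The assumption on $S$ was used only in Theorem 2(b) and in the Lemma, each time for a single measurable set $B\subset S\times A$. Such a set belongs to the product of the Borel σ-field of $A$ with a σ-field generated by countably many measurable sets $S_i\subset S$. The latter σ-field is also generated by $\varphi=\sum_i3^{-i}1_{S_i}$. Hence

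$$B=\{(s,a):(\varphi(s),a)\in B'\}$$

for some Borel $B'\subset[0,1]\times A$.

In Theorem 2(b), where $B=\{(s,a):Lu(s,a)>u(s)\}$, choose a compact $K\subset B'$ of positive measure under the image of $m$ by $(s,a)\mapsto(\varphi(s),a)$. Define $f$ and $D$ from $K$ as before, and use the rule $f\circ\varphi$ and the set $\varphi^{-1}(D)$. In the Lemma, take a code for $B'$ and use $c_i(\varphi(s),a)$ in place of $c_i(s,a)$. The construction gives $(\varphi(s),f(s))\in B'$, that is, $(s,f(s))\in B$. All other steps are unchanged. ∎
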